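# A SHARP CHARACTERIZATION THEOREM FOR DISCRETE BEST MONOTONIC APPROXIMATION ON PARTIALLY ORDERED SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Demetriou proved, for sequential data and a strictly convex loss, that a monotonicity condition violated by the solution of a relaxed problem holds with equality at the best monotonic approximation. We extend this theorem, with a converse, to every finite partial order and every separable objective whose partial sums are unimodal. A formula involving pairs of paths bounds each increment of a best approximation nearest to the relaxed solution. The bound is sharp for weighted least squares, so it identifies exactly the equalities that the relaxed solution forces. We also consider continuous losses that increase strictly on both sides of the datum. The sequential theorem remains true, for at least one best approximation, precisely when the losses become convex after a common change of variable. Finally, pooling on forced equalities solves all problems on a partial order if and only if the order is series-parallel, and recognizing forced equalities is coNP-complete.

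## 1. INTRODUCTION

Let measurements $\phi_1,\dots,\phi_n$ be attached to the points of $V=\{1,\dots,n\}$, and let $E$ be a set of ordered pairs of distinct points, called arcs. Let $S(E)$ consist of the vectors $y\in\mathbb R^n$ with

$$y_i\le y_k\qquad\text{for all }(i,k)\in E.\tag{1.1}$$

We write $i\preceq k$ if $i=k$ or $E$ contains a directed path from $i$ to $k$. Every finite partial order arises in this way, and cycles are also allowed. Sequential data correspond to the *chain* $E=\{(j,j+1):1\le j<n\}$. A *best approximation* is a minimizer on $S(E)$ of

$$\Phi(y)=\sum_{i=1}^n f_i(y_i).\tag{1.2}$$

Call a continuous function on $\mathbb R$ *unimodal* if, for some real $\alpha\le\beta$, it decreases strictly on $(-\infty,\alpha]$, is constant on $[\alpha,\beta]$, and increases strictly on $[\beta,\infty)$. Call $\Phi$ *admissible* if

$$\Phi_B(\eta)=\sum_{i\in B}f_i(\eta)\tag{1.3}$$

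is unimodal for every nonempty $B\subset V$. Hypotheses of this kind go back to van Eeden [6]; see also [10, §4.1]. The objective is admissible whenever each $f_i$ is convex and tends to infinity in both directions. An example is *weighted least squares*, where $f_i(y)=\omega_i(\phi_i-y)^2$ and $\omega_i>0$.

Let $\hat y$ minimize $\Phi$ on $S(\hat E)$, where $\hat E\subset E$. Demetriou [5, Theorem 2] treats the chain with $f_i(y)=h(\phi_i-y)$, where $h$ is strictly convex and least at zero. He shows that the best approximation $y^*$ satisfies

$$\hat y_j\ge\hat y_{j+1}\quad\Longrightarrow\quad y^*_j=y^*_{j+1}.\tag{1.4}$$

This principle underlies the pooling of adjacent violators [1]. On the chain, pooling has since been justified for general separable convex objectives [3], and for the possibly nonconvex losses generated by monotone identification functions [8].

On other orders the direct analogue of (1.4) is false, and pooling rules are known in special situations. Van Eeden [6] omits a single condition, Thompson [12] treats rooted trees, and Lawler [9] gives a related sequencing rule for series-parallel orders. For general orders there are min-max formulas [11, 8, 4]. These express $y^*$ through the minimizers of the functions (1.3), rather than through a relaxed solution.

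Our aim is to find the exact scope of (1.4). The main result, Theorem 2, holds for every $E$, every $\hat E\subset E$ and every admissible $\Phi$. It states that a best approximation nearest to $\hat y$ satisfies

$$y^*_v-y^*_u\le\gamma(u,v)\qquad(u,v\in V),$$

where $\gamma\ge0$ is given explicitly in terms of $E$, $\hat E$ and $\hat y$. No smaller nonnegative bound depending only on these three objects is valid, even for weighted least squares. On the chain, $\gamma(j,j+1)=\max(0,\hat y_{j+1}-\hat y_j)$, which gives (1.4). The sharpness statement lets the weights vary. For one prescribed objective, further equalities may of course hold.

Theorem 2 is proved in §2. In §3 we show that the hypothesis on the objective is also necessary, in the following sense. If a continuous loss, increasing strictly away from the datum, permits pooling on all chains, then it is convex after a change of variable and generates only admissible objectives (Theorem 3). In §4 we determine the orders on which a procedure of at most $n-1$ forced poolings always succeeds (Theorem 4), and the complexity of the criterion (Theorem 5).

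## 2. THE BEST MONOTONIC APPROXIMATION ON A PARTIAL ORDER

We begin with the standard existence argument.

**Theorem 1.** *If $\Phi$ is admissible, then its minimizers on $S(E)$ form a nonempty compact set. They lie in $J^n$, where $J$ is any compact interval containing all minimizers of all the $f_i$.*

*Proof.* Replacing every component of $y$ by the nearest point of $J$ preserves (1.1). It reduces $\Phi$ strictly unless $y\in J^n$. Hence the minimizers are those of a continuous function on the nonempty compact set $S(E)\cap J^n$. $\square$

For the rest of this section, fix $\hat E\subset E$ and $\hat y\in S(\hat E)$. An admissible $\Phi$ is *compatible* if $\hat y$ minimizes it on $S(\hat E)$. A *nearest* best approximation is one whose Euclidean distance from $\hat y$ is least. It exists by Theorem 1, and for strictly convex $\Phi$ it is simply the unique best approximation. The equality $y_u=y_v$ is *forced* if every compatible $\Phi$ has a best approximation that satisfies it.

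Put

$$T=\{(i,k)\in\hat E:\hat y_i=\hat y_k\}.$$

Let $\Gamma$ be the directed graph on $V$ whose arcs are those of $E$ and the reverses of those of $T$. It is an analogue of the residual graph of network flow theory. Paths are directed, do not repeat vertices, and may consist of one vertex.

A *separating pair* for $(u,v)$ consists of a path $Q$ in $\Gamma$ from $u$ to some $w$, and a path $P$ in $\Gamma$ from some $z$ to $v$, such that

$$p\not\preceq q\qquad\text{for all }p\in P,\ q\in Q.\tag{2.1}$$

Here $\preceq$ still refers to $E$. In particular, the two paths are disjoint. The *gap* of the pair is $\hat y_z-\hat y_w$. We let $\gamma(u,v)$ be the largest positive gap of a separating pair for $(u,v)$, and put $\gamma(u,v)=0$ if there is no positive gap.

Two lemmas are required. The first obtains paths from a best approximation, and the second obtains an objective from a pair of paths.

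**Lemma 1.** *Let $\Phi$ be compatible, let $y^*$ be a nearest best approximation, and let $u,v\in V$.*

(i) *There is a path $Q$ in $\Gamma$ from $u$ to some $w$ such that $\hat y_w\le y^*_u$, and $y^*_q\le y^*_u$ for all $q\in Q$.*

(ii) *There is a path $P$ in $\Gamma$ from some $z$ to $v$ such that $\hat y_z\ge y^*_v$, and $y^*_p\ge y^*_v$ for all $p\in P$.*

*Proof.* Let $R$ be the set of points reachable from $u$ by using reverses of arcs of $T$ and arcs $(i,k)\in E$ with $y^*_i=y^*_k$. The value of $y^*$ does not increase along either kind of arc. Thus $y^*_i\le t$ on $R$, where $t=y^*_u$. Put $t'=\min_{i\in R}\hat y_i$. For (i) it suffices to show that $t'\le t$, so suppose that $t<t'$.

First consider a nonempty set $B=\{i\in R:y^*_i=s\}$, so that $s\le t$. By the definition of $R$, every arc of $E$ leaving $B$ is a strict inequality at $y^*$. Adding a small $\delta>0$ to the components of $y^*$ in $B$ therefore gives a vector in $S(E)$. This vector is strictly closer to $\hat y$, so it is not a best approximation. Hence $\Phi_B(s+\delta)>\Phi_B(s)$ for all small $\delta>0$. By unimodality, $\Phi_B$ increases strictly on $[s,\infty)$. These sets $B$ partition $R$, so

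$$\Phi_R(t)<\Phi_R(t').\tag{2.2}$$

Next consider a nonempty set $B=\{i\in R:\hat y_i=s\}$, so that $s\ge t'$. If $(i,k)\in T$ and $k\in B$, then $i\in B$. Thus every arc of $\hat E$ entering $B$ is a strict inequality at $\hat y$. Subtracting a small $\delta>0$ from the components of $\hat y$ in $B$ gives a vector in $S(\hat E)$, whence $\Phi_B(s-\delta)\ge\Phi_B(s)$. By unimodality, $\Phi_B$ is nonincreasing on $(-\infty,s]$. Summing over these sets gives $\Phi_R(t)\ge\Phi_R(t')$, contrary to (2.2).

Part (ii) follows from (i) on reversing all arcs and changing the signs of all variables. $\square$

**Lemma 2.** *Let $(Q,P)$ be a separating pair for $(u,v)$ with $\hat y_w<\hat y_z$, and let $\varepsilon>0$. There is a compatible weighted least squares objective whose best approximation satisfies*

$$y^*_u<\hat y_w+\varepsilon,\qquad y^*_v>\hat y_z-\varepsilon.$$

*Proof.* Let $T_0$ consist of the arcs of $T$ whose reverses occur in $Q$ or $P$. For $K>0$ define

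$$G(y)=(y_w-\hat y_w)^2+(y_z-\hat y_z)^2+\sum_{(i,k)\in T_0}(y_k-y_i),$$

$$\Phi(y)=\|y-\hat y\|_2^2+KG(y).$$

The function $\Phi$ is a separable quadratic with leading coefficients $1$ and $1+K$. Up to an additive constant, it is therefore a weighted least squares objective. Every term of $G$ is nonnegative on $S(\hat E)$ and vanishes at $\hat y$, so $\Phi$ is compatible.

Put $y^0_i=\hat y_z$ if $p\preceq i$ for some $p\in P$, and $y^0_i=\hat y_w$ otherwise. Since $\hat y_w<\hat y_z$, we have $y^0\in S(E)$. This vector equals $\hat y_z$ on $P$ and, by (2.1), equals $\hat y_w$ on $Q$. Thus $G(y^0)=0$, and $\Phi(y^*)\le\Phi(y^0)$ yields

$$0\le G(y^*)\le\|y^0-\hat y\|_2^2/K.$$

Along $Q$ or $P$, the value of $y^*$ can decrease only on reverses of arcs of $T_0$. On each path the total decrease is at most $G(y^*)$. Consequently

$$y^*_u\le y^*_w+G(y^*),\qquad y^*_v\ge y^*_z-G(y^*).$$

As $K\to\infty$ we have $G(y^*)\to0$, and hence $y^*_w\to\hat y_w$ and $y^*_z\to\hat y_z$. Any sufficiently large $K$ has the required property. $\square$

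We can now prove the characterization theorem.

**Theorem 2.** *Let $\hat E\subset E$, $\hat y\in S(\hat E)$ and $u,v\in V$.*

(i) *Let $\Phi$ be any admissible objective minimized on $S(\hat E)$ by $\hat y$, and let $y^*$ be a nearest best approximation. If $y^*_u<y^*_v$, then some separating pair for $(u,v)$ satisfies*

$$\hat y_w\le y^*_u<y^*_v\le\hat y_z.\tag{2.3}$$

*In all cases, $y^*_v-y^*_u\le\gamma(u,v)$.*

(ii) *If $\gamma(u,v)>0$, then $\gamma(u,v)$ is the supremum of $y^*_v-y^*_u$ over the compatible weighted least squares objectives.*

(iii) *The equality $y_u=y_v$ is forced if and only if $\gamma(u,v)=\gamma(v,u)=0$. If $u\preceq v$, this condition reduces to $\gamma(u,v)=0$. A nearest best approximation satisfies all forced equalities simultaneously.*

*Proof.* Suppose that $y^*_u<y^*_v$, and take the paths of Lemma 1. For $q\in Q$ and $p\in P$ we have $y^*_q\le y^*_u<y^*_v\le y^*_p$. Since $y^*\in S(E)$, this excludes $p\preceq q$. Thus the paths form a separating pair, and (i) follows.

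Part (ii) follows from (i) and Lemma 2, applied to a pair of largest gap. Weighted least squares problems have unique solutions, so (i) and (ii) give the first and last assertions of (iii). If $u\preceq v$, then (2.1) excludes every separating pair for $(v,u)$, so $\gamma(v,u)=0$. $\square$

The formula for $\gamma$ simplifies in several cases.

**Corollary 1.** (a) *If $T=\emptyset$, and in particular if $\hat E=\emptyset$, then*

$$\gamma(u,v)=\max\big(\{0\}\cup\{\hat y_z-\hat y_w:\ u\preceq w,\ z\preceq v,\ z\not\preceq w\}\big).\tag{2.4}$$

(b) *Let $E$ be any orientation of a forest, and let $(u,v)\in E$. Let $V_u$ and $V_v$ be the components containing $u$ and $v$ after this arc is deleted. Let $W$ be the set of points reachable from $u$ in $\Gamma$ within $V_u$, and let $Z$ be the set of points from which $v$ is reachable in $\Gamma$ within $V_v$. Then*

$$\gamma(u,v)=\max\Big(0,\ \max_{z\in Z}\hat y_z-\min_{w\in W}\hat y_w\Big).$$

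(c) *On the chain, $\gamma(j,j+1)=\max(0,\hat y_{j+1}-\hat y_j)$.*

*Proof.* In (a) both paths lie in $E$. Hence $p\preceq q$ implies $z\preceq p\preceq q\preceq w$, and (2.1) is equivalent to $z\not\preceq w$.

In (b), disjointness confines $Q$ to $V_u$ and $P$ to $V_v$. Conversely, any two such paths satisfy (2.1), because the only arc of $E$ between the components leads from $V_u$ to $V_v$.

On the chain, a path can move to a smaller index only along the reverse of an arc of $T$. Thus $\hat y$ equals $\hat y_j$ on $W$ and $\hat y_{j+1}$ on $Z$, which gives (c). $\square$

Part (c) contains Demetriou's theorem. Van Eeden's rule is also a special case. If $(u,v)$ is the only arc violated by $\hat y$, then $\hat y$ is nondecreasing along both paths of any separating pair for $(u,v)$, so $\gamma(u,v)=0$.

Formula (2.4) also explains why (1.4) cannot be carried over unchanged. Suppose that $u$ is covered by two points $v$ and $w$. Take $\hat E=\emptyset$ and $\hat y_u>\hat y_v>\hat y_w$. Then $(u,v)$ is violated, but $\gamma(u,v)>0$. A point that covers two others is treated dually. Hence disjoint unions of chains are the only partial orders on which every violated covering relation is always a forced equality.

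## 3. THE LOSSES THAT PERMIT POOLING

In this section $E$ is a chain. A *loss* is a family of continuous functions $L_\phi:\mathbb R\to\mathbb R$, $\phi\in\mathbb R$, such that $L_\phi$ decreases strictly on $(-\infty,\phi]$ and increases strictly on $[\phi,\infty)$. These are the properties (a)–(c) noted in [5, §1], without convexity. The objective is

$$\Phi(y)=\sum_{i=1}^nL_{\phi_i}(y_i).$$

It has minimizers by the proof of Theorem 1.

We say that the loss *permits pooling* if the following holds for all $n$, all data and all $\hat E\subset E$: whenever $\hat y$ minimizes $\Phi$ on $S(\hat E)$ and $\hat y_j>\hat y_{j+1}$, at least one best approximation has $y^*_j=y^*_{j+1}$. This is a weak form of (1.4).

**Lemma 3.** *If the loss permits pooling, then every finite sum $F=\sum_{i=1}^mL_{\phi_i}$, with repetitions allowed, satisfies*

$$F(s)\le\max(F(r),F(t))\qquad(r<s<t).\tag{3.1}$$

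*Proof.* We first show that a best approximation $y$ is constant on any run of data $\phi_p\ge\dots\ge\phi_q$. Consider $[y_p,y_q]$ and the closed intervals with endpoints $y_i$ and $\phi_i$, for $p\le i\le q$. They intersect pairwise, because $y_i\le y_k$ and $\phi_i\ge\phi_k$ for $i<k$. Hence they have a common point. Replacing $y_p,\dots,y_q$ by that point preserves monotonicity and strictly reduces every term whose argument changes. So no argument changes.

Now arrange that $\phi_1\ge\dots\ge\phi_m$, and suppose that (3.1) fails. The function $F$ has a global minimizer $\eta$, and $\eta\ne s$. Assume first that $\eta>s$. Append $K$ data equal to $s$, and let $\hat E$ omit only $(m,m+1)$. By the first paragraph, the vector consisting of $m$ copies of $\eta$ followed by $K$ copies of $s$ is a minimizer on $S(\hat E)$.

This vector violates the omitted condition, so some best approximation has equal components at $m$ and $m+1$. That approximation is constant on each of the two runs, so all its components have one value $s_K$. Comparing it with $m$ copies of $r$ followed by $K$ copies of $s$, we obtain

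$$F(s_K)+K\big(L_s(s_K)-L_s(s)\big)\le F(r).$$

Since $F$ is bounded below, $L_s(s_K)\to L_s(s)$ as $K\to\infty$, and hence $s_K\to s$. Also $F(s_K)\le F(r)$. Therefore $F(s)\le F(r)$, a contradiction.

If $\eta<s$, place the $K$ new data first and use $t$ in place of $r$. $\square$

The next lemma is related to a result of Barczy and Páles [2, Theorems 2.1 and 2.2]. They make the derivatives of a family of losses monotone by a common positive factor, assuming two continuous derivatives away from the minimizers. We work with differences and need only continuity. Put

$$\psi_\lambda(y)=(e^{\lambda y}-1)/\lambda\quad(\lambda\ne0),\qquad\psi_0(y)=y.$$

**Lemma 4.** *Suppose that all finite sums of the $L_\phi$ satisfy (3.1). Then there is a continuous, strictly increasing $\psi:\mathbb R\to\mathbb R$ such that every $L_\phi\circ\psi^{-1}$ is convex on $\psi(\mathbb R)$. If $L_\phi(y)=h(\phi-y)$, one may take $\psi=\psi_\lambda$ for some real $\lambda$.*

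*Proof.* Fix $r<s<t$. As $F$ ranges over the finite nonnegative combinations of the $L_\phi$, the vectors

$$(p,q)=\big(F(s)-F(r),\ F(t)-F(s)\big)$$

form a convex cone. This cone misses the open quadrant $p>0>q$. For integer coefficients that is (3.1), and the general case follows by scaling and approximation.

Separating the cone from the quadrant gives $\alpha,\beta\ge0$, not both zero, with $\alpha q\ge\beta p$ on the cone. The choice $F=L_r$ has $p,q>0$, so $\alpha>0$. The choice $F=L_t$ has $p,q<0$, so $\beta>0$. Hence there is $\rho=\rho(r,s,t)>0$ such that

$$L_\phi(t)-L_\phi(s)\ge\rho\,\big(L_\phi(s)-L_\phi(r)\big)\qquad\text{for all }\phi.\tag{3.2}$$

Let $X\subset\mathbb R$ be finite and contain $0$ and $1$. Choose a strictly increasing $\psi$ on $X$, with $\psi(0)=0$ and $\psi(1)=1$, such that

$$\psi(t)-\psi(s)=\rho(r,s,t)\big(\psi(s)-\psi(r)\big)$$

for any three consecutive points of $X$. By (3.2), the successive slopes of each $L_\phi$ with respect to $\psi$ are nondecreasing. Thus, for all $r<s<t$ in $X$ and all $\phi$,

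$$\big(\psi(t)-\psi(r)\big)\big(L_\phi(s)-L_\phi(r)\big)\le\big(\psi(s)-\psi(r)\big)\big(L_\phi(t)-L_\phi(r)\big).\tag{3.3}$$

Taking $\phi=r$ and $\phi=t$ in (3.3) gives

$$\theta_-\big(\psi(t)-\psi(r)\big)\le\psi(s)-\psi(r)\le\theta_+\big(\psi(t)-\psi(r)\big),\tag{3.4}$$

where

$$\theta_-=\frac{L_r(s)-L_r(r)}{L_r(t)-L_r(r)},\qquad\theta_+=\frac{L_t(r)-L_t(s)}{L_t(r)-L_t(t)}.$$

Both numbers lie in $(0,1)$ and are independent of $X$.

For $x\ne0,1$, apply (3.4) to the points $0,1,x$ in increasing order. It confines $\psi(x)$ to a compact interval $J_x$ that is independent of $X\ni x$. Put $J_0=\{0\}$ and $J_1=\{1\}$. In the compact product $\prod_xJ_x$, let $C_X$ consist of the functions that are nondecreasing on $X$ and satisfy (3.3) there. These sets are closed and nonempty, and $C_{X\cup X'}\subset C_X\cap C_{X'}$. They therefore have a common member $\psi$. It is nondecreasing and satisfies (3.3) and (3.4) on all of $\mathbb R$.

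Given $s<s'$, choose $r<\min(s,0)$ and $t>\max(s',1)$. Then $\psi(r)<\psi(t)$. The upper bound in (3.4) gives $\psi(s)<\psi(t)$, and the lower bound for the triple $(s,s',t)$ then gives $\psi(s)<\psi(s')$. Thus $\psi$ increases strictly. It is continuous by (3.4), since $\theta_+\to0$ as $s\downarrow r$ and $\theta_-\to1$ as $s\uparrow t$. Now (3.3) states that $L_\phi\circ\psi^{-1}$ is convex.

Finally, let $L_\phi(y)=h(\phi-y)$ and $\delta=2^{-k}$, where $k\ge1$. By translation invariance, a single $\rho$ serves in (3.2) for all triples $(s-\delta,s,s+\delta)$. Write $\rho=\exp(\lambda_k\delta)$. The successive increments of $\psi_{\lambda_k}$ on $\delta\mathbb Z$ have ratio $\rho$, so this function satisfies (3.3) on that grid. For the triple $(0,1,2)$, inequality (3.4) reads

$$\theta_-\le(1+e^{\lambda_k})^{-1}\le\theta_+.$$

Hence $(\lambda_k)$ is bounded. If $\lambda$ is a limit point, then $\psi_\lambda$ satisfies (3.3) for all dyadic triples, and by continuity for all triples. $\square$

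**Theorem 3.** *For a loss as defined in this section, the following are equivalent.*

(a) *The loss permits pooling.*

(b) *There is one continuous, strictly increasing $\psi:\mathbb R\to\mathbb R$ such that $L_\phi\circ\psi^{-1}$ is convex for every $\phi$.*

(c) *Every objective $\sum_i\omega_iL_{\phi_i}(y_i)$ with positive weights is admissible, so that Theorem 2 applies to it on every partial order.*

*If $L_\phi(y)=h(\phi-y)$, these conditions hold if and only if (b) holds with $\psi=\psi_\lambda$ for some real $\lambda$.*

*Proof.* Lemmas 3 and 4 show that (a) implies (b), with $\psi=\psi_\lambda$ in the last case.

Under (b), each $\Phi_B\circ\psi^{-1}$ is convex. Moreover, $\Phi_B$ decreases strictly to the left of the data and increases strictly to their right. Its minimizers therefore form a nonempty compact interval, and convexity gives strict monotonicity on either side of that interval. This proves (c).

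Theorem 2 and Corollary 1(c) show that (c) implies (a). $\square$

Condition (b) gives the representation

$$L_\phi(y)-L_\phi(\phi)=\int_\phi^yU(\eta,\phi)\,d\psi(\eta),$$

where $U(\eta,\phi)$ is the left derivative of $L_\phi\circ\psi^{-1}$ at $\psi(\eta)$ and is nondecreasing in $\eta$. This is the form of loss for which pooling is justified in [8]. Theorem 3 shows that, among the losses considered here, no other form is possible.

**Corollary 2.** *Let $h$ be continuous, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Suppose that $h$ is even, or that $h(\theta)=o(e^{\varepsilon|\theta|})$ as $|\theta|\to\infty$ for every $\varepsilon>0$. Then $h(\phi-y)$ permits pooling if and only if $h$ is convex.*

*Proof.* Convexity suffices by Theorem 3. Conversely, suppose that $h(-y)=H(\psi_\lambda(y))$ with $H$ convex. There is nothing to prove if $\lambda=0$.

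If $\lambda>0$, then on $y\ge0$ this is a strictly increasing convex function of the convex function $\psi_\lambda$. It is therefore convex there and grows at least exponentially. If $\lambda<0$, the same conclusions hold on $y\le0$, where $H$ decreases and $\psi_\lambda$ is concave. Thus the growth hypothesis excludes $\lambda\ne0$. If $h$ is even, it is convex on both half-lines and least at zero, so it is convex. $\square$

Thus $\log(1+\theta^2)$ and $|\theta|^p$, $0<p<1$, do not permit pooling. The nonconvex function $h(\theta)=(1-e^{-\theta})^2$ does, since $h(\phi-y)$ is a convex quadratic in $e^y$.

## 4. THE POOLING PROCEDURE

On the chain, (1.4) leads to a procedure with at most $n-1$ poolings. We now determine the partial orders on which Theorem 2 does the same.

Let $\Phi$ be admissible, and partition $V$ into blocks. The *contracted problem* has one variable and one term $\Phi_B$ for each block $B$. It has an arc $(B,B')$ between distinct blocks whenever $E$ has an arc from $B$ to $B'$. Its objective is again admissible.

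Let the *block value* $\eta_B$ be the least minimizer of $\Phi_B$. The vector $\eta$ solves the contracted problem with all conditions omitted. Uniting two blocks is a *safe pooling* if their equality is forced by this relaxed solution, which can be tested by (2.4).

A safe pooling preserves the optimal value. We say that *pooling solves the problem* if some sequence of safe poolings, starting from singletons, produces block values that satisfy all the contracted conditions. These values then give a best approximation, after at most $n-1$ poolings.

A partial order is *series-parallel* if it is built from single points by disjoint unions and ordinal sums $A\oplus A'$, in which every point of $A$ lies below every point of $A'$. By [13], a finite partial order fails to be series-parallel exactly when it has four points whose only strict relations among themselves are

$$a\prec b,\qquad a\prec d,\qquad c\prec d.\tag{4.1}$$

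The choice of blocks in the first half of the next proof follows the idea of Lawler [9].

**Theorem 4.** *Let $\preceq$ be a partial order. If it is series-parallel, then pooling solves the problem for every admissible $\Phi$. Otherwise there is a weighted least squares problem on this order that pooling does not solve.*

*Proof.* Suppose that the current contracted order is series-parallel and that $\eta$ violates it. In a decomposition tree of the order, choose a minimal node $M$ containing a violated pair. Then $M=A\oplus A'$, and $\eta$ is monotonic on each of $A$ and $A'$. Choose a maximal element $u$ of $A$ that maximizes $\eta$ on $A$, and a minimal element $v$ of $A'$ that minimizes $\eta$ on $A'$. We have $\eta_u>\eta_v$.

Let $u\preceq w$, $z\preceq v$ and $z\not\preceq w$. A point outside $M$ has the same relation to all points of $M$, so $w,z\in M$. Thus $w\in\{u\}\cup A'$ and $z\in\{v\}\cup A$. Since $z\not\preceq w$, either $w=u$ or $z=v$. In both cases $\eta_z\le\eta_w$. By (2.4), pooling $u$ and $v$ is safe.

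This pooling replaces $M$ by

$$(A\setminus\{u\})\oplus\{u\cup v\}\oplus(A'\setminus\{v\}),$$

with empty parts omitted. The new order is again series-parallel, and the first assertion follows by induction.

Now let $N=\{a,b,c,d\}$ be as in (4.1). Take

$$(\phi_a,\phi_b,\phi_c,\phi_d)=(3,1,2,0),$$

and let all other data be zero. Apply (2.4) on $N$ alone, with $\hat y=\phi$. Each of the following choices gives a positive gap:

- $(w,z)=(d,b)$ for $(u,v)=(a,b)$;
- $(w,z)=(c,a)$ for $(u,v)=(c,d)$;
- $(w,z)=(b,c)$ for $u\in\{a,b\}$ and $v\in\{c,d\}$.

By Theorem 2, for each of the six pairs of points in $N$ we can fix weights $\mu$ on $N$ whose least squares solution, for these data, takes different values on that pair.

Every monotonic vector on $N$ with values in $[0,3]$ extends to such a vector on $V$, by

$$y_k=\max\big(\{0\}\cup\{y_i:i\in N,\ i\preceq k\}\big).$$

Suppose that the weights are $\mu$ on $N$ and lie in $(0,\delta]$ elsewhere. Comparison with the extended solution shows that the solution on $V$, restricted to $N$, is within $9n\delta$ of the optimal value on $N$. The solution on $N$ is unique and $[0,3]^4$ is compact. We may therefore fix $\delta>0$ so small that, in all six cases, the solution on $V$ still takes different values on the chosen pair.

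Let $\bar\mu\ge1$ bound all the weights $\mu_i$, and put $\varepsilon=\min(\delta/\bar\mu,1/n)$. Consider the problem with weight $1$ on $N$ and $\varepsilon$ elsewhere. Suppose that a sequence of safe poolings unites two points of $N$. Consider the first step at which this happens, and let $\mu$ be the weights chosen for that pair.

Just before this step, the points of $N$ lie in four different blocks. For each $i\in N$, multiply all weights in the block of $i$ by $\mu_i$. This changes no block value at that stage or at any earlier stage. Hence the same poolings, including the last, are safe for the new weights. The unique solution for the new weights then takes equal values on the chosen pair, contrary to the choice of $\delta$.

Thus the points of $N$ always remain in different blocks. The block of $a$ has value at least $3/(1+n\varepsilon)\ge3/2$, whereas the block of $b$ has value at most $1$. The relation $a\prec b$ is therefore always violated. $\square$

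The formulas of Corollary 1 can be evaluated in polynomial time. Our last result shows that the general criterion admits no such simplification unless $\mathrm P=\mathrm{NP}$. The reduction is modelled on the one for paths with forbidden pairs [7].

**Theorem 5.** *Given $E$, $\hat E\subset E$, a vector $\hat y\in S(\hat E)$ with components in $\{0,1,2,3\}$, and an arc $(u,v)\in E$ violated by $\hat y$, it is coNP-complete to decide whether $y_u=y_v$ is forced. This remains true for partial orders with no three-element chain.*

*Proof.* By Theorem 2, a separating pair with positive gap certifies that the equality is not forced. Thus the problem is in coNP. For hardness, take a formula in conjunctive normal form with $r\ge1$ variables and $m\ge1$ nonempty clauses. We construct an order in two parts.

The first part has points $a_0,\dots,a_r,w_0$, together with points $x_i^\sigma$ for $1\le i\le r$ and $\sigma\in\{0,1\}$. Its arcs are $(a_{i-1},x_i^\sigma)$, $(a_i,x_i^\sigma)$ and $(a_r,w_0)$. Put $\hat y=3$ on this part, except that $\hat y_{w_0}=1$.

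The second part has points $z_0,b_0,\dots,b_m$ and the arc $(z_0,b_0)$. For each occurrence of a literal in clause $k$, it has a further point $\ell$ with arcs $(\ell,b_{k-1})$ and $(\ell,b_k)$. Put $\hat y=0$ on this part, except that $\hat y_{z_0}=2$.

Let $\hat E$ consist of all these arcs except those at $w_0$ and $z_0$, so that $T=\hat E$. Complete $E$ by adding $(u,v)=(a_0,b_m)$, and by adding $(\ell,x_i^\sigma)$ whenever giving variable $i$ the value $\sigma$ makes the literal $\ell$ false. No point is both the head and the tail of an arc of $E$, so there is no three-element chain.

The only arc of $\Gamma$ from the first part to the second is $(u,v)$. In a separating pair for $(u,v)$, disjointness therefore confines $Q$ to the first part and $P$ to the second. The gap is positive exactly when $Q$ ends at $w_0$ and $P$ starts at $z_0$.

Such a path $Q$ selects one point $x_i^\sigma$ for each $i$, that is, a truth assignment. Such a path $P$ selects one literal from each clause. All selections occur, and (2.1) says precisely that no selected literal is false. Hence $\gamma(u,v)>0$ if and only if the formula is satisfiable. $\square$
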